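# Exact Worst-Case Settling Time of Inverse-Optimal Fixed-Time Learning under Identification Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-optimal fixed-time reinforcement learning builds a running cost from an identified drift and a prescribed Lyapunov decay, and then minimizes that cost on the true plant. This paper determines how long the resulting policy takes to settle. The identifier is frozen, the minimization is exact, and the identification error along the Lyapunov gradient has normalized size at most $\varepsilon$. If the running cost is negative somewhere, the optimal value can be $-\infty$. If it is positive with a uniform margin, the origin is reached exactly and in fixed time for every $\varepsilon$. For smooth designs of the latter kind in dimension at least two, the worst-case settling time equals an explicit integral, under a monotonicity condition that the published example satisfies. This time exceeds the nominal one by order $\sqrt\varepsilon$, whereas the feedback computed from the wrong model without learning is late by only $\mathcal O(\varepsilon)$. When the ratio $\eta$ of control authority to prescribed decay is constant, learning shortens the worst case exactly when the error bound exceeds the fraction $\frac12+\frac\eta8$ of the prescribed decay.

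## 1. Introduction

Fixed-time control bounds the settling time uniformly over initial states (Polyakov, 2012). Inverse-optimal design links this requirement to optimal control by constructing a cost whose value function is a chosen Lyapunov function (Freeman and Kokotović, 1996; Haddad and L'Afflitto, 2016). For an unknown drift, Vu (2026a,b) constructs the cost from an identified model and trains a critic on data from the true plant. The cost and the plant are then mismatched, so even a perfect critic need not reproduce the prescribed decay. Vu (2026a) treats the mismatch as a disturbance and obtains convergence to a residual set.

Other results cover neighboring questions. Weng et al. (2026) obtain finite-time stabilization of known linear systems by optimal control. Westenbroek et al. (2022) and Olkin et al. (2026) prove asymptotic or exponential stability for costs shaped by control Lyapunov functions. Lin et al. (2026) study model mismatch with smooth costs. They prove asymptotic stability and upper bounds on the changes in cost and control, including a square-root bound on the control in $L^2$. These works do not determine a settling time under mismatch.

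The construction also supplies a feedback that needs no learning. It is therefore natural to ask: *how late can the learned policy be, and is it more punctual than the feedback that it replaces?*

This paper makes three contributions, for a frozen identifier, exact minimization, and a running cost with a uniform positivity margin. First, convergence is exact and fixed-time for errors of any normalized size (Theorem 1). Second, for each fixed smooth model satisfying a non-alignment condition, errors of size $\varepsilon$ that stay bounded in $C^2$ can cause a delay of order $\sqrt\varepsilon$ (Theorem 2). Third, for smooth designs in dimension at least two, the worst-case settling time is computed exactly under a monotonicity condition (Theorem 3). For designs with a constant ratio $\eta$, this gives the error threshold above which learning helps and the best scaling of the control weight (Corollary 1).

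The upper bounds combine a comparison of the cost-to-go, as in Grimm et al. (2005), with a storage function (Willems, 1972). The lower bounds choose a value function and solve for the plant, following the converse method of Nevistić and Primbs (1996). The oscillating curve in Section 4 is in the spirit of holonomic approximation (Eliashberg and Mishachev, 2002).

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|u\|_R^2=u^\top Ru$, and $a_+=\max\{a,0\}$. Smooth means $C^\infty$.

## 2. Problem Formulation

### 2.1. Plant, Model, and Inverse-Optimal Cost

The plant is $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and $\hat f$ is the identified drift. The maps $f,\hat f,g$ are locally Lipschitz, and $f(0)=\hat f(0)=0$. The designer selects a desired value function $V$, a weight $R=R^\top>0$, and a decay rate
$$\alpha(z)=k_1z^{\gamma_1}+k_2z^{\nu},\qquad k_1,k_2>0,\quad \tfrac12<\gamma_1<1<\nu .$$
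Without an argument, $\alpha$ means $\alpha(V(x))$. Put
$$G=gR^{-1}g^\top,\qquad D=\nabla V^\top G\nabla V,\qquad \sigma_d=\nabla V^\top\hat f+\alpha .$$
The nominal feedback and the running cost of Vu (2026a) are
$$u_c=-\frac{\sigma_d}{D}R^{-1}g^\top\nabla V,\qquad 
\ell=\Big(\frac{2\sigma_d}{D}-1\Big)\nabla V^\top gu+\frac{\sigma_d^2}{D}-\nabla V^\top\hat f+\|u\|_R^2. \tag{1}$$
The nominal closed loop $F=\hat f+gu_c$ satisfies $\nabla V^\top F=-\alpha$. It settles at the time
$$T_d(x_0)=\int_0^{V(x_0)}\frac{dz}{\alpha(z)},$$
which is bounded in $x_0$.

**Assumption 1 (Feasibility).** $V$ is $C^1$, positive definite, and radially unbounded. Moreover, $D>0$ for $x\ne0$, and $\sigma_d/\sqrt D\to0$ as $x\to0$.

These are global versions of the feasibility and small-control conditions of Vu (2026a). They make $u_c$ and $\ell$ continuous, with $u_c(0)=0$.

**Assumption 2 (Positive cost).** For some $\kappa\in(0,1)$, one has $Q:=\alpha-D/4\ge\kappa\alpha$.

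Lemma 1 below shows that $Q=\min_u\ell$. Assumption 2 involves neither $f$ nor $\hat f$.

**Assumption 3 (Smooth design).** $\hat f$, $g$, and $V$ are smooth away from the origin.

Let $d=f-\hat f$ and $\delta=\nabla V^\top d$. The error has size at most $\varepsilon>0$ if
$$|\delta(x)|\le\varepsilon D(x)\qquad\text{for all }x. \tag{2}$$
For $g=R=I$ and $V=\frac12\|x\|^2$, this holds whenever $\|f(x)-\hat f(x)\|\le\varepsilon\|x\|$.

**Definition 1.** A solution $(x,u)$ of the true plant on $[0,\infty)$ is an *admissible process* if $u\in L^2_{\rm loc}$, $x(t)\to0$, and $\ell$ is integrable along it. The infimum of $\int_0^\infty\ell\,dt$ over admissible processes from $x_0$ is $V^*(x_0)$. The *settling time* $T$ of an optimal process is its first time at the origin.

The function $V^*$ is the target of the critic, so optimal processes represent the outcome of exact learning.

### 2.2. Completion of Squares

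Set $w=u-u_c$, so that $\dot x=F+d+gw$. Define
$$H(p,\delta)=p\delta-(p-1)\alpha-\tfrac14(p-1)^2D=Q+p\big(\delta+\tfrac D2-\alpha\big)-\tfrac D4p^2 .$$

**Lemma 1.** *Let $E\in C^1$, $U=V+E$, and $\mathcal R_E=\frac14\nabla E^\top G\nabla E-\nabla E^\top F$. Along the true plant, and for every real $p$,*
$$\ell+\dot U=\big\|w+\tfrac12R^{-1}g^\top\nabla E\big\|_R^2+\nabla U^\top d-\mathcal R_E, \tag{3}$$
$$\ell+p\dot V=\big\|w+\tfrac{p-1}2R^{-1}g^\top\nabla V\big\|_R^2+H(p,\delta). \tag{4}$$

*Proof.* Expanding (1) gives $\ell=\|w\|_R^2-\nabla V^\top(\hat f+gu)=\|w\|_R^2+\delta-\dot V$. Add $\dot U=\dot V+\nabla E^\top(F+d+gw)$ and complete the square to obtain (3). Replacing the vector $\nabla E$ by $(p-1)\nabla V$ gives (4). ∎

## 3. Fixed-Time Stability of the Learned Policy

### 3.1. Exact Convergence

**Lemma 2 (Two-slope comparison).** *Let Assumptions 1–2 and (2) hold. Let $\lambda>\mu\ge0$ be bounded continuous functions on $(0,\infty)$, and let $\psi>0$ be nondecreasing. Suppose that, for $x\neq0$,*
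$$H(\lambda(V),\delta)\le0,\qquad H(\mu(V),\delta)\ge\psi(V).$$
*Then optimal processes exist, and $V^*(x_0)\le\int_0^{V(x_0)}\lambda\,dz$. Each optimal process satisfies $V(x(t))\le CV^*(x_0)$ with $C=C(\kappa,\varepsilon)$, stays at the origin after $T$, and has*
$$T\le\int_0^{V(x_0)}\frac{\lambda-\mu}{\psi}\,dz .$$

*Proof.* Put $v=w-\frac12R^{-1}g^\top\nabla V$. By (4) with $p=0$, $\ell=\|v\|_R^2+Q\ge\kappa\alpha$. Also
$$|\dot V|\le\alpha+|\delta|+D/2+\sqrt D\,\|v\|_R\le C\ell .$$
Along a solution of finite cost, $V$ therefore has a limit. This limit is zero because $\alpha$ is integrable. The solution is thus admissible, and $V(x(t))\le C\int_t^\infty\ell$.

Under the feedback $w=-\frac12(\lambda(V)-1)R^{-1}g^\top\nabla V$, equation (4) gives $\ell+\lambda\dot V\le0$. Its solutions reach the origin in finite time, at cost at most $\int_0^{V(x_0)}\lambda$.

Along a minimizing sequence, $x$ is uniformly bounded and $v$ is bounded in $L^2$. A subsequence has $x$ converging locally uniformly and $v$ converging weakly. The dynamics are continuous in $x$ and affine in $v$, so the limit is a solution. It is optimal by lower semicontinuity.

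For an optimal process, $\int_t^\infty\ell=V^*(x(t))$. Since $V^*(0)=0$, the process cannot leave the origin. On $[0,T)$, where $T=\infty$ is not yet excluded, define
$$Z(t)=\int_t^\infty\ell\,d\tau-\int_0^{V(x(t))}\mu\,dz .$$
By (4), $\dot Z\le-\psi(V)$. Since $Z\to0$ as $t\to T$, it follows that $0<Z\le\int_0^V(\lambda-\mu)$. Define $q(t)\in(0,V]$ by $Z=\int_0^q(\lambda-\mu)$. Then
$$(\lambda-\mu)(q)\,\dot q\le-\psi(V)\le-\psi(q),$$
and integration gives the bound on $T$. ∎

**Theorem 1 (Fixed-time stability for every error size).** *Under Assumptions 1–2 and (2), optimal processes exist, the origin is Lyapunov stable for them, and each has*
$$T\le\frac{1+4\varepsilon}{\kappa}\,T_d(x_0).$$
*If $\varepsilon<\frac14$, then also*
$$T\le\frac{1+2\sqrt\varepsilon}{(1-2\sqrt\varepsilon)^2}\,T_d(x_0).$$

*Proof.* Apply Lemma 2 with $\lambda=1+4\varepsilon$, for which $H(\lambda,\delta)\le\varepsilon(D-4\alpha)\le0$. The first bound follows from $\mu=0$ and $\psi=\kappa\alpha$. For the second, put $t=2\sqrt\varepsilon$ and $\mu=1-t$. Then $\lambda-\mu=t(1+t)$, and $D\le4\alpha$ gives $H(\mu,\delta)\ge t(1-t)^2\alpha$. ∎

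On the identified model, the sign of the cost does not affect optimality. On the true plant it does. The mechanism is the profitable cycle familiar from reward shaping (Ng et al., 1999).

**Proposition 1.** *Let Assumption 1 hold, and let $Q(\bar x)<0$. There is a smooth, compactly supported error with $-D/2\le\delta\le0$ for which $V^*(\bar x)=-\infty$.*

*Proof.* At $\bar x$, put $\bar w=\frac12R^{-1}g^\top\nabla V$ and $\bar d=-F-g\bar w$. Then $\nabla V^\top\bar d=\alpha-D/2\in(-D/2,0)$. Let $d$ be $\bar d$ times a cutoff that equals one at $\bar x$ and has sufficiently small support. The input $\bar w$ holds the state at $\bar x$ for any length of time, at cost rate $Q(\bar x)<0$. Afterwards, $w=-(\delta/D)R^{-1}g^\top\nabla V$ gives $\dot V=-\alpha$ and reaches the origin at finite cost. ∎

### 3.2. The Square-Root Law for a Fixed Model

Under $u_c$, one has $\dot V=-\alpha+\delta$. For $\varepsilon<\frac14$, this feedback therefore settles within $T_d/(1-4\varepsilon)$. The next results show that the larger $\sqrt\varepsilon$ term in Theorem 1 cannot be removed.

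**Lemma 3 (Verification).** *Let Assumptions 1–3 and (2) hold. Let $E$ be smooth, bounded, and zero near the origin. If $U=V+E$ satisfies $\nabla U^\top d=\mathcal R_E$, then $V^*=U$, and the unique optimal process is generated by $w=-\frac12R^{-1}g^\top\nabla E$.*

*Proof.* By (3), every admissible process costs at least $U(x_0)$, with equality exactly when it uses this feedback. Under the feedback, $\dot U=-\ell\le0$. Since $U-V$ is bounded, the solution is bounded and has finite cost, so it is admissible. The closed loop is locally Lipschitz away from the origin, which gives uniqueness. ∎

**Theorem 2 (Square-root law).** *Let Assumptions 1–3 hold, and consider the trajectory of $F$ from $x_0\ne0$ before it reaches the origin.*

*(i) Suppose $\hat f$ and $G\nabla V$ are linearly independent at some point of this trajectory. Then there are $c>0$ and smooth errors $d_h$, supported in a fixed compact set that excludes the origin, such that for small $h>0$*
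$$\|d_h\|_{C^j}=\mathcal O(h^{2-j})\quad(j=0,1,2),\qquad T\ge T_d(x_0)+ch .$$

*(ii) Suppose they are dependent along the whole trajectory, and $g$ is square and invertible. Then $T=T_d(x_0)+\mathcal O(h^2)$, uniformly over errors with $\|d\|_\infty\le h^2$ supported in a fixed compact set $K\not\ni0$.*

*Proof.* Both parts use the identity obtained by integrating $\dot V/\alpha$:
$$T-T_d(x_0)=\int_0^T\frac{\delta+\nabla V^\top gw}{\alpha}\,dt. \tag{5}$$

(i) At the given point $\bar x$, the vectors $F$ and $G\nabla V$ are also independent. By the flow-box theorem, on a small ball $B$ around $\bar x$ there is a smooth function $\phi$ with
$$\phi(\bar x)=0,\qquad \nabla\phi^\top F=0,\qquad \nabla\phi^\top G\nabla V>0 .$$
Take $0\le\chi\in C_c^\infty(B)$ with $\chi(\bar x)>0$. Define, with both functions zero outside $B$,
$$E=-2h^2\chi\arctan(\phi/h),\qquad d_h=\mathcal R_E\,\frac{\nabla U}{\|\nabla U\|^2}.$$
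Here $\nabla E=\mathcal O(h)$, while $\nabla E^\top F=-2h^2\arctan(\phi/h)\nabla\chi^\top F$. Hence $d_h=h^2\Psi(x,\phi/h,h)$, where $\Psi$ and its derivatives are bounded for small $h$. This proves the $C^j$ estimates, and (2) holds with $\varepsilon=\mathcal O(h^2)$.

Lemma 3 applies. The numerator in (5) vanishes outside $B$, and in $B$ it equals
$$h\chi\,\frac{\nabla V^\top G\nabla\phi}{1+\phi^2/h^2}+\mathcal O(h^2).$$
The closed-loop field is $F+\mathcal O(h)$. By Gronwall's inequality, the optimal trajectory is within $\mathcal O(h)$ of the nominal one as the latter passes $\bar x$. On a fixed time interval, therefore, $\phi=\mathcal O(h)$ and $\chi$ is bounded below. The leading term is nonnegative at all other times, and $T$ is bounded by Theorem 1. Equation (5) now proves (i).

(ii) The cost is $V(x_0)+\int_0^T(\|w\|_R^2+\delta)\,dt$, and it is at most $(1+\mathcal O(h^2))V(x_0)$. Since $T$ is bounded, $\int\|w\|_R^2=\mathcal O(h^2)$. Thus $V$ can rise by at most $\mathcal O(h)$ on any interval. After $V$ first reaches $\frac12\min\{V(x_0),\min_KV\}$, the trajectory avoids $K$, and optimality forces $w=0$.

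Before that time, it stays within $\mathcal O(h)$ of the nominal trajectory, so $G\nabla V=-(D/\alpha)F+\mathcal O(h)$. Write $\langle a,b\rangle=a^\top G^{-1}b$. Changing time by $dt'=(1+\theta(t))\,dt$, with $\theta$ small and bounded, turns the cost integrand into
$$\frac{\langle\dot x,\dot x\rangle}{1+\theta}-2\langle\dot x,F+d\rangle+(1+\theta)\big(\langle F+d,F+d\rangle+\delta\big).$$
Stationarity at $\theta=0$ gives $2\langle F+d,gw\rangle+\|w\|_R^2=\delta$ almost everywhere. Consequently,
$$\nabla V^\top gw=\langle G\nabla V,gw\rangle=\mathcal O(h^2+h\|w\|+\|w\|^2),$$
and (5) proves (ii). ∎

## 4. Worst-Case Settling-Time Analysis

### 4.1. The Exact Formula

For $\eta\in(0,4)$, let $\lambda>1$ be the unique solution of
$$(\lambda-1)+\tfrac\eta4(\lambda-1)^2=\eta\varepsilon\lambda, \tag{6}$$
and define
$$\mu=\big(\lambda-\sqrt{8\varepsilon\lambda}\big)_+,\qquad \omega=\lambda-\mu,\qquad 
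\Lambda(\eta,\varepsilon)=\frac{\lambda}{1-\frac\eta4(1-\mu^2)}. \tag{7}$$
For $\eta=D/\alpha$, equation (6) says that $H(\lambda,\varepsilon D)=0$. The computation in Theorem 1 gives $\lambda\le1+4\varepsilon$. Consequently,
$$\mu>0\quad\Longrightarrow\quad 8\varepsilon<\omega<\lambda<2. \tag{8}$$

Let $\bar D(z)=\max_{V(x)=z}D(x)$ and $\bar\eta(z)=\bar D(z)/\alpha(z)$. For the given model, let $\mathcal T(x_0)$ be the supremum of $T$ over all plants satisfying (2) and all their optimal processes from $x_0$.

**Theorem 3 (Exact worst-case settling time).** *Let Assumptions 1–3 hold and $n\ge2$. Then*
$$\mathcal T(x_0)\ \ge\ \int_0^{V(x_0)}\Lambda\big(\bar\eta(z),\varepsilon\big)\frac{dz}{\alpha(z)}. \tag{9}$$
*Equality holds if $\psi=\omega\alpha/\Lambda$, evaluated at $\eta=\bar\eta(z)$, is nondecreasing in $z$.*

The lower bound needs a way to make a given curve optimal. For $p>0$, put
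$$\Phi(p)=-\frac{H(p,0)}p=\alpha-\frac D2-\frac Qp+\frac{Dp}4 .$$
Call $p>0$ *attainable at* $x\neq0$ if $|\Phi(p)|<\varepsilon D$. This is an open condition on $(x,p)$. Since $\Phi$ increases from $0$ at $p=1$ to $\varepsilon D$ at $p=\lambda$, every $p\in[1,\lambda)$ is attainable. Here $\lambda$ is computed from $\eta=D/\alpha$ at $x$.

**Lemma 4 (Realization).** *Let Assumptions 1–3 hold. Let $E$ be smooth, bounded, and zero near the origin, and let $U=V+E$. Suppose that $p$ is attainable at every $x\ne0$ where $\nabla U=p\nabla V$. Let $\Gamma:[z_1,z_0]\to\mathbb R^n$ be smooth, with $z_1>0$, $V(\Gamma(z))=z$, and $\nabla U^\top\Gamma'>0$. Suppose that, along $\Gamma$,*
$$\big|\alpha+\tfrac12\nabla V^\top G\nabla E-s\big|<\varepsilon D,\qquad\text{where}\quad s=\frac{Q+\frac14\nabla U^\top G\nabla U}{\nabla U^\top\Gamma'}. \tag{10}$$
*Then there is a smooth error $d$, zero near the origin and satisfying (2), for which the optimal trajectory from $\Gamma(z_0)$ follows $\Gamma$ with $\dot V=-s$.*

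*Proof.* For $x\ne0$, consider the convex set
$$\mathcal C(x)=\{d:\ \nabla U^\top d=\mathcal R_E,\ |\nabla V^\top d|<\varepsilon D\}.$$
If $\nabla U$ and $\nabla V$ are independent, it contains a vector with $\nabla V^\top d=0$. If $\nabla U=p\nabla V$, the equality constraint reads $\nabla V^\top d=\Phi(p)$, and attainability gives the inequality. Thus $\mathcal C(x)\neq\emptyset$ and $\nabla U(x)\ne0$.

On $\Gamma$, prescribe $d=-s\Gamma'-F+\frac12G\nabla E$. The feedback of Lemma 3 then gives $\dot x=-s\Gamma'$ and $\ell=Q+\frac14\nabla U^\top G\nabla U$. Hence $\ell+\dot U=0$, and (3) and (10) show that $d\in\mathcal C(x)$.

A smooth selection of $\mathcal C$ on $\Gamma$, or at a single point, extends to a neighborhood. Indeed, extend it smoothly and project onto the hyperplane $\nabla U^\top d=\mathcal R_E$; the strict inequality persists nearby. Near the origin, use $d=0$. Glue these selections by a partition of unity in which $\Gamma$ and a small ball around the origin meet only their own patches. By convexity, the result is again a selection. Lemma 3 completes the proof. ∎

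*Proof of Theorem 3.* The flow of $\nabla V/\|\nabla V\|^2$ identifies $\mathbb R^n\setminus\{0\}$ with $(0,\infty)\times\Sigma$, where $\Sigma=\{V=1\}$ is compact. Hence $\bar D$ is continuous. Since $n\ge2$, $\Sigma$ is connected.

*Step 1: the upper bound.* Evaluate $\lambda$ and $\mu$ at $\bar\eta(V(x))$. By (6),
$$H(\lambda,\delta)\le(\lambda-1)\alpha\,(D/\bar D-1)\le0 .$$
With $\bar Q=\alpha-\bar D/4$, equation (6) also gives
$$H(\mu,\delta)\ge(1-\mu)\alpha-\bar D\Big[\varepsilon\mu+\frac{(1-\mu)^2}4\Big]
=\frac{\omega\bar Q}{\lambda}+\mu\bar D\Big(\frac\omega4-2\varepsilon\Big). \tag{11}$$
Either $\mu=0$ or $2\varepsilon=\omega^2/(4\lambda)$. In both cases, the right side equals $\omega(\bar Q+\bar D\mu^2/4)/\lambda=\psi$. If $\psi$ is nondecreasing, Lemma 2 bounds $T$ by the integral in (9).

*Step 2: a reference curve.* Fix $0<z_1<z_0=V(x_0)$. Let $\Gamma_0(z)$, $z>0$, be a smooth curve with $V(\Gamma_0(z))=z$ and $\Gamma_0(z_0)=x_0$. It suffices to prove
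$$\mathcal T(x_0)\ge\int_{z_1}^{z_0}\frac{\lambda\,dz}{Q+D\mu^2/4}, \tag{12}$$
where all quantities are now evaluated along $\Gamma_0$. To see this, choose a maximizer of $D$ at one level in each cell of a fine partition of $[z_1,z_0]$. Join the resulting points of $\Sigma$, and the point corresponding to $x_0$, over short intervals of $z$. The integral in (12) then approaches the integral in (9) over $[z_1,z_0]$. Finally let $z_1\to0$.

On $[z_1,z_0]$, choose a smooth $\omega_0\in(0,\omega)$, as close to $\omega$ as desired. Recall that $\Phi(\lambda)=\varepsilon D$ and $\omega^2\le8\varepsilon\lambda$. Every smooth $\lambda_0\in[1,\lambda)$ sufficiently close to $\lambda$ therefore satisfies
$$-\varepsilon D<\Phi(\lambda_0)-\frac{D\omega_0^2}{4\lambda_0}\le\Phi(\lambda_0)<\varepsilon D . \tag{13}$$
Extend both functions smoothly, so that $\omega_0$ and $\lambda_0-1$ have compact support in $(0,\infty)$ and $1\le\lambda_0<\lambda$.

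Take tubular coordinates $(z,y)$ around $\Gamma_0$, with $z=V$, $y\in\mathbb R^{n-1}$, and $\Gamma_0=\{y=0\}$. Make the tube thin enough that every $p\in[1,\lambda_0(z)]$ is attainable throughout it.

*Step 3: the value function.* Let $b(y)\in[0,1]$ be a smooth cutoff supported in the tube and equal to one near $y=0$. Let $\zeta\in C_c^\infty(\mathbb R^{n-1})$ satisfy $\zeta(0)=0$ and $\nabla\zeta(0)=e_1$. For large $N$, put
$$Y(z)=\frac{\sin\big(N^2(z-z_0)\big)}N,\qquad A=\frac{\omega_0Y'}{Y'^2+N},\qquad \theta=\frac{Y'^2}{Y'^2+N}.$$
Then $A=\mathcal O(N^{-1/2})$, $AY'=\theta\omega_0$, and $0\le\theta<1$. Moreover, $\theta\to1$ in measure on $[z_1,z_0]$ as $N\to\infty$. For small $a>0$, define
$$E(z,y)=b(y)\int_0^z(\lambda_0-1)+aA(z)\,\zeta\Big(\frac{y-Y(z)e_1}a\Big),$$
and set $E=0$ outside the tube. This function is smooth, bounded, and zero near the origin. Its second term is supported where $b$ is locally equal to one.

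The relation $\nabla U=p\nabla V$ means that $\partial_yE=0$ and $p=1+\partial_zE$. Off the support of the second term, it gives $p=1+b(\lambda_0-1)$, which is attainable. On that support, $\partial_yE=0$ means $A\nabla\zeta=0$, and hence
$$p=\lambda_0+aA'\zeta-AY'\partial_1\zeta=\lambda_0+aA'\zeta .$$
For fixed $N$ and small $a$, this is attainable by compactness.

*Step 4: the slow trajectory.* Let $\Gamma$ be the curve $y=Y(z)e_1$, $z\in[z_1,z_0]$, so that $\Gamma(z_0)=x_0$. Along it, independently of $a$,
$$\nabla U^\top\Gamma'=\lambda_0,\qquad \nabla U=(\lambda_0-\theta\omega_0)\nabla V+\mathcal O(N^{-1/2}).$$
The quantities in (10) therefore satisfy, uniformly as $N\to\infty$,
$$s=\frac{Q+\frac D4(\lambda_0-\theta\omega_0)^2}{\lambda_0}+o(1),$$
$$\alpha+\tfrac12\nabla V^\top G\nabla E-s=\Phi(\lambda_0)-\frac{D\theta^2\omega_0^2}{4\lambda_0}+o(1).$$
By (13), Lemma 4 applies for large $N$, so $\mathcal T(x_0)\ge\int_{z_1}^{z_0}dz/s$. Let $N\to\infty$, then $\lambda_0\to\lambda$, and then $\omega_0\to\omega$. Bounded convergence gives (12). ∎

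**Remark 1 (Norm-bounded errors).** Condition (2) leaves the error tangent to the level sets of $V$ unrestricted, and the construction uses large tangential terms. However, (1) depends on $\hat f$ only through $\nabla V^\top\hat f$, so these terms can be moved into the model. Theorem 3 thus also holds when the supremum is over all plant–model pairs satisfying Assumption 1 and $\|\nabla V\|\,\|f-\hat f\|\le\varepsilon D$. Theorem 2 shows that the order $\sqrt\varepsilon$ needs no large terms.

**Lemma 5 (Monotonicity).** *Under Assumptions 1–2, the function $\psi$ of Theorem 3 is nondecreasing for every $\varepsilon>0$ in each of the following cases:*

*(i) $\bar\eta$ is constant;*

*(ii) $V$ is quadratic, $g$ is constant, and $\kappa\ge2(1-\gamma_1)$.*

*Proof.* See Appendix A. ∎

In case (ii), the inequality on $\kappa$ can always be met by scaling up $R$, since $\alpha(z)/z$ is bounded below by a positive constant.

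### 4.2. When Learning Helps

Suppose $D=\eta\alpha$ with $\eta\in(0,4)$ constant. For $g=R=I$ and $\nu\le2$, an example is the function $V$ defined by $\|x\|=\int_0^V(\eta\alpha(z))^{-1/2}dz$. Scaling $R$ changes $\eta$ and leaves $u_c$ unchanged.

With $\rho=\eta\varepsilon$, condition (2) reads $|\delta|\le\rho\alpha$. Under $u_c$, the worst case is approached by taking $\delta=\rho\alpha$ outside a small neighborhood of the origin. It equals $T_d/(1-\rho)$ for $\rho<1$ and is infinite for $\rho\ge1$.

**Corollary 1 (Learning threshold and best weight).** *Let Assumptions 1 and 3 hold, with $n\ge2$, $D=\eta\alpha$, $0<\eta<4$, and $x_0\ne0$. Then $\mathcal T=\Lambda T_d$, and:*

*(i) $\mathcal T$ is smaller than the worst-case settling time of $u_c$ if and only if $\rho>\frac12+\frac\eta8$.*

*(ii) For fixed $\rho\le\frac12$, the infimum of $\Lambda$ over $\eta$ is $1/(1-\rho)$. For fixed $\rho>\frac12$, it is $4\rho$, attained at $\eta=2-1/\rho$.*

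*Proof.* Theorem 3 and Lemma 5 give $\mathcal T=\Lambda T_d$. By (6) and (7),
$$(1-\rho)\Lambda=\frac{1-\frac\eta4(\lambda-1)^2}{1-\frac\eta4(1-\mu^2)} .$$
Learning therefore helps exactly when $(\lambda-1)^2+\mu^2>1$. If $\mu>0$, then (8) gives $\lambda<2$ and $(\lambda-1)+\mu\le1+8\varepsilon-\omega<1$, so it does not help. The criterion is thus $\lambda>2$. By (6), this is equivalent to $2\rho>1+\eta/4$, which proves (i).

For $\rho\le\frac12$, part (i) gives $\Lambda\ge1/(1-\rho)$, and this value is the limit as $\eta\to0$. Now let $\rho>\frac12$. If $\mu>0$, then $\Lambda>1/(1-\rho)\ge4\rho$. If $\mu=0$, eliminating $\eta$ by (6) gives
$$\Lambda=\frac{(\lambda-1)^2}{\lambda-1-\rho}\ge4\rho .$$
The choice $\eta=2-1/\rho$ gives $\lambda=1+2\rho>2$. Hence $\mu=0$ and equality holds. ∎

## 5. Example

The design simulated by Vu (2026a) has $g=R=I_3$, $V=\frac12\|x\|^2$, and $\alpha(z)=0.8z^{3/4}+0.6z^{3/2}$. Here $\bar D=2z$ and
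$$\min_{z>0}\frac{\alpha(z)}z=1.2\,(3/2)^{1/3}\approx1.374 .$$
Thus $\kappa=0.6$ is valid, and Lemma 5(ii) applies. By Remark 1, the integral in (9) is, for every $\varepsilon$, the exact worst case over plant–model pairs with $\|f(x)-\hat f(x)\|\le\varepsilon\|x\|$.

From (7), $\Lambda=1+\eta\sqrt{2\varepsilon}+\mathcal O(\varepsilon)$ uniformly in $\eta$. The substitution $z=t^4$ reduces the required integrals to beta integrals:
$$\int_0^\infty\frac{dz}\alpha=\frac{10\pi}{3\sqrt3}\Big(\frac43\Big)^{1/3}\approx6.65,\qquad 
\int_0^\infty\frac{2z\,dz}{\alpha^2}=\frac{25\pi}{9\sqrt3}\Big(\frac43\Big)^{2/3}\approx6.10 .$$
For large $\varepsilon$, one has $\mu=0$ and $\lambda/\varepsilon\to4$. The worst-case settling times over all initial states are as follows, with rounded coefficients.

| Policy | Small $\varepsilon$ | Large $\varepsilon$ |
|---|---|---|
| $u_c$, without learning | $6.65+6.10\,\varepsilon+\mathcal O(\varepsilon^2)$ | infinite for $\varepsilon\ge0.69$ |
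| Optimal on the true plant | $6.65+8.63\sqrt\varepsilon+\mathcal O(\varepsilon)$ | finite, asymptotic to $4\varepsilon\int_0^\infty\frac{dz}{\alpha(z)-z/2}$ |

## 6. Conclusion

For a positive inverse-optimal cost, exact learning preserves fixed-time convergence under errors that destabilize the model-based feedback. Its settling time, however, can be more sensitive to small errors. Theorem 3 quantifies both effects. Without its monotonicity condition, formula (9) is proved here only as a lower bound. Critic approximation errors and learning transients are not covered.

## Appendix A. Proof of Lemma 5

In case (i), $\psi$ is a positive multiple of $\alpha$.

In case (ii), $\bar D$ is proportional to $z$. Write $D,Q$ for $\bar D,\bar Q$. The function $\psi=H(\mu,-\varepsilon D)$ is homogeneous of degree one in $(\alpha,D)$, and it is continuous and piecewise smooth in $z$. Euler's identity gives
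$$z\psi'=\psi+(z\alpha'-\alpha)\,\partial_\alpha\psi,\qquad\text{where}\quad z\alpha'-\alpha\ge-(1-\gamma_1)\alpha .$$
Where $\mu=0$, one has $\psi=Q$, so $z\psi'\ge(\kappa-1+\gamma_1)\alpha\ge0$.

Where $\mu>0$, put
$$\beta=\frac{Q+D\mu^2/4}{\lambda},\qquad \bar\beta=\frac{Q+D\lambda^2/4}{\lambda}\ge\beta .$$
Equation (6) and $\omega^2=8\varepsilon\lambda$ give $\partial_pH(\lambda,\varepsilon D)=-\bar\beta$ and $\partial_pH(\mu,-\varepsilon D)=-\beta$. Thus $\partial_\alpha\lambda=-(\lambda-1)/\bar\beta$. Since $d\mu/d\lambda=1-\omega/(2\lambda)$,
$$\partial_\alpha\psi=1-\mu+\frac\beta{\bar\beta}\Big(1-\frac\omega{2\lambda}\Big)(\lambda-1)\in[1-\mu,\ \omega].$$
Here $1-\mu>0$, because (11) gives $0<\psi\le(1-\mu)\alpha$. Finally, $\psi=\omega\beta$, and $\beta\ge\kappa\alpha/2$ by (8). Hence
$$z\psi'\ge\omega\alpha\Big(\frac\kappa2-1+\gamma_1\Big)\ge0 .\qquad∎$$
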